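\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refl}{refl}

\begin{document}
\begin{frontmatter}

\title{\textbf{Optimal Complexity of Proximal Splitting for Common Solutions of Two Convex Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two convex minimization problems with a common solution, and seek one point whose fixed point residuals for the two problems are at most $\eps_1$ and $\eps_2$. The proximal maps are black boxes, the dimension is unrestricted, and a common fixed point has norm at most $R$. For the objectives $f_1+g$ and $f_2+g$ with a common primal-dual solution and Douglas-Rachford residuals, we prove that the optimal number of rounds of proximal calls lies between $R^2/(\eps_1\eps_2)-1$ and $R^2/(\eps_1\eps_2)+2R/\min\{\eps_1,\eps_2\}$. The lower bound holds for polyhedral functions, and for randomized methods with arbitrary step sizes. One problem alone takes at most $2R/\eps$ rounds, so the costs of the two problems multiply. For quadratic functions they only add. When each objective is the sum of a proximable and a $1$-smooth function, the optimal order for small tolerances is $R/\sqrt{\eps_1\eps_2}$, again a product. It follows that the $O(n^{-1/2})$ residual rate known for the Tikhonov regularized normal S-iteration cannot be improved by any method for the primal-dual problem. For the proximal-gradient problem the optimal order is $n^{-1}$, and that iteration does not attain it.
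\end{abstract}
\end{frontmatter}

\section{Introduction}

In this paper $\HH$ is a Euclidean space of arbitrary dimension, and $\Gamma(\HH)$ is the set of proper convex lower semicontinuous functions on it. We write $\refl_f=2\prox_f-Id$. Splitting methods turn the minimization of a sum into a fixed point problem. If $f\in\Gamma(\HH)$ and $h$ is convex with a $1$-Lipschitz gradient, the forward-backward operator for $f+h$ is
\[
S=\prox_f\circ(Id-\nabla h).
\]
If $f,g\in\Gamma(\HH)$, the Douglas-Rachford method \cite{LM} for $f+g$ is based on
\[
T=\refl_f\circ\refl_g .
\]
The residuals $\|x-Sx\|$ and $\|z-Tz\|$ are computable measures of the error in the optimality conditions.

For one problem, the cost of reducing the residual is well understood. Suppose that a nonexpansive operator $T$ has a fixed point of norm at most $R$. Halpern's iteration \cite{Hal} anchored at the origin is
\begin{equation}\label{halpern}
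z_0=0,\qquad z_{k+1}=\tfrac{k+1}{k+2}\,Tz_k .
\end{equation}
It reaches residual $\eps$ in at most $2R/\eps$ steps \cite{Lie,Kim}. Park and Ryu \cite{PR} proved that it is optimal among deterministic methods for general nonexpansive operators; see also \cite{YRG}. For the operator $S$, Lee, Park and Ryu \cite{LPR} obtained $O(\sqrt{R/\eps})$ steps, which matches the order of Nemirovsky's lower bound \cite{Nem}.

Dixit, Sahu, Gautam and Som \cite{DSGS} treat two problems at once. Extending the method of Bo\c{t}, Csetnek and Meier \cite{BCM}, they introduced the Tikhonov regularized normal S-iteration
\begin{equation}\label{dsgs}
y_{n+1}=\mathcal S\big[(1-\theta_n)e_ny_n+\theta_n\mathcal T(e_ny_n)\big],
\end{equation}
and proved that it converges strongly to a common fixed point of the nonexpansive operators $\mathcal S$ and $\mathcal T$. They applied it to two forward-backward operators \cite[Theorem 4.2]{DSGS} and to two primal-dual operators \cite[Corollary 4.1]{DSGS}, without giving a rate. The points $e_ny_n$ follow the alternating Halpern-Mann iteration of Dinis and Pinto \cite{DP} with anchor $0$. By a result of Leu\c{s}tean and Pinto \cite[Proposition 3.9]{LP}, both residuals are therefore $O(n^{-1/2})$ when $e_n=n/(n+2)$ and $\theta_n\equiv\theta\in(0,1)$.

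This is much slower than the rates $n^{-2}$ and $n^{-1}$ available for one problem. It is natural to hope that convexity removes the loss, since a method can call each proximal map separately, in any order and with any step size. We settle this question for the following two problems, in which $R,\eps_1,\eps_2>0$ are given and $j\in\{1,2\}$.

\begin{Problem}\label{PFB}
Let $f_j\in\Gamma(\HH)$, let $h_j$ be convex with a $1$-Lipschitz gradient, and put $S_j=\prox_{f_j}\circ(Id-\nabla h_j)$. Assume that $f_1+h_1$ and $f_2+h_2$ have a common minimizer of norm at most $R$. Find $x$ with $\|x-S_jx\|\le\eps_j$ for both $j$.
\end{Problem}

\begin{Problem}\label{PDR}
Let $f_1,f_2,g\in\Gamma(\HH)$, and put $T_j=\refl_{f_j}\circ\refl_g$. Assume that there is a common primal-dual solution $(x^*,y^*)$, that is,
\begin{equation}\label{kkt}
y^*\in\partial g(x^*),\qquad -y^*\in\partial f_1(x^*)\cap\partial f_2(x^*),
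\end{equation}
and that $\|x^*+y^*\|\le R$. Find $z$ with $\|z-T_jz\|\le\eps_j$ for both $j$.
\end{Problem}

\begin{Remark}
Problem \ref{PFB} is \cite[Problem 4.1]{DSGS} with normalized constants. The pair of objectives in Problem \ref{PDR} is a special case of \cite[Problem 4.3]{DSGS}, with the identity as the only linear operator and with no smooth terms or infimal convolutions. Condition \eqref{kkt} is needed to apply \eqref{dsgs}; it does not follow from the solvability of each problem separately.
\end{Remark}

Let $N_{\rm FB}$ and $N_{\rm DR}$ be the least numbers of rounds of oracle calls with which a possibly randomized method solves these problems in every dimension (Definitions \ref{Dmethod} and \ref{DN}). One evaluation of $S_1,S_2$, or of $T_1,T_2$, takes one round. Our main result is
\begin{equation}\label{main}
\frac{R^2}{\eps_1\eps_2}-1\ \le\ N_{\rm DR}\ \le\ \frac{R^2}{\eps_1\eps_2}+\frac{2R}{\min\{\eps_1,\eps_2\}} .
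\end{equation}
The two bounds are asymptotically equal as $\max\{\eps_1,\eps_2\}/R\to0$, whatever the ratio of the tolerances. The lower bound uses polyhedral functions, while the upper bound holds for arbitrary nonexpansive operators. Thus convexity does not improve even the leading constant. We also prove the following.
\begin{itemize}
\item If $f_1,f_2,g$ are quadratic, then $R/\eps_1+R/\eps_2+2$ rounds suffice for Problem \ref{PDR}. So quadratic instances, the usual source of lower bounds, cannot prove \eqref{main}.
\item For small tolerances, $N_{\rm FB}$ has the order of $\sqrt{R/\eps_1}\cdot\sqrt{R/\eps_2}$.
\item The rate $n^{-1/2}$ of \eqref{dsgs} is optimal for the primal-dual operators used in \cite{DSGS}. For Problem \ref{PFB}, \eqref{dsgs} cannot beat $n^{-1/2}$, although $n^{-1}$ is attainable.
\end{itemize}

The closest lower bounds known to us concern a single objective or saddle function. Woodworth and Srebro \cite{WS} treat sums with proximal oracles, Ouyang and Xu \cite{OX} treat linear constraints, and Zhang, Hong and Zhang \cite{ZHZ} treat saddle point problems. Common minimizers also occur in federated optimization under interpolation \cite{NDDG}. To our knowledge, the only lower bounds available for the residuals in Problems \ref{PFB} and \ref{PDR} were those for one problem.

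Our construction uses a chain of hidden directions, in the tradition of \cite{NY}. The division into even and odd links is taken from \cite{AS,WS}, and the use of slack and of a random frame against proximal oracles is taken from \cite{WS}. The new ingredient is a pair of convex functions at the far end of the chain. They agree on the value of a visible coordinate at the solution, disagree on it until the end of the chain is reached, and give no hint of where that end lies. The upper bounds combine known methods with suitable weights.

Section \ref{s2} describes the oracle model and recalls two results for one problem. Section \ref{s3} constructs the hard instances. Section \ref{s4} treats forward-backward-type algorithms. Section \ref{s5} proves \eqref{main} and treats primal-dual algorithms and quadratic functions. Section \ref{s6} computes the behavior of \eqref{dsgs} on a planar example.

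\section{Preliminaries}\label{s2}

We use the following standard facts \cite{BC}. The operators $\prox_f$, $\refl_f$, $S_j$ and $T_j$ are nonexpansive. If $T$ is nonexpansive and $V=Id-T$, then
\begin{equation}\label{coco}
\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle\qquad\forall x,y\in\HH .
\end{equation}
The indicator function of a nonempty closed convex set $D$ is denoted by $i_D$. The function $\frac12\operatorname{dist}^2(\cdot,D)$ is convex and has the $1$-Lipschitz gradient $Id-\prox_{i_D}$.

In Problem \ref{PDR}, put $x=\prox_g z$ and $y=z-x\in\partial g(x)$. Then
\begin{equation}\label{drres}
z-T_jz=2\big(x-\prox_{f_j}(2x-z)\big).
\end{equation}
Hence $z$ is a common fixed point of $T_1,T_2$ exactly when $(x,y)$ satisfies \eqref{kkt}. In particular, $z^*=x^*+y^*$ is a common fixed point.

\begin{Definition}\label{Dmethod}
A \emph{round} consists of two \emph{phases}. For Problem \ref{PDR}, the first phase consists of calls $\prox_{\gamma g}(q)$, and the second of calls $\prox_{\gamma f_j}(q)$. For Problem \ref{PFB}, the first phase consists of calls $\nabla h_j(q)$ instead. A \emph{method with $n$ rounds} makes at most $p$ calls per phase and then returns an output. The integer $p$ is arbitrary but independent of the dimension. The point $q$, the step size $\gamma>0$ and the index $j$ of each call, as well as the output, are arbitrary Borel functions of a random seed and of all earlier answers.
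\end{Definition}

A method that makes $n$ calls in total, in any order, is a method with $n$ rounds. Lower bounds on rounds are therefore lower bounds on calls.

\begin{Definition}\label{DN}
$N_{\rm FB}$ is the least $n$ for which some method with $n$ rounds solves every instance of Problem \ref{PFB}, in every dimension, with probability at least $1/2$. $N_{\rm DR}$ is defined in the same way for Problem \ref{PDR}.
\end{Definition}

\begin{Lemma}[Lee, Park and Ryu \cite{LPR}]\label{LLPR}
There is an absolute constant $C_0$ with the following property. Let $\Phi=f+h$, where $f\in\Gamma(\HH)$ and $h$ is convex with an $\ell$-Lipschitz gradient. Suppose that $\Phi$ has a minimizer of norm at most $r$, and let $m\ge1$. Started at $0$, $m$ iterations of FISTA followed by $m$ iterations of FISTA-G use at most $2m+1$ proximal-gradient steps and return a point $x$ such that $\partial\Phi(x)$ contains a vector of norm at most $C_0\ell r/m^2$.
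\end{Lemma}

The next inequality underlies the analysis of \eqref{halpern} in \cite{Lie,Dia,PR}. We include its proof.

\begin{Lemma}\label{LHal}
Let $T$ be nonexpansive, let $\{z_k\}$ be given by \eqref{halpern}, and put $v_k=z_k-Tz_k$. Then $E_k:=\langle v_k,z_k\rangle+\frac k2\|v_k\|^2\le0$ for all $k\ge0$.
\end{Lemma}
\begin{proof}
The recursion gives
\[
z_{k+1}-z_k=-\tfrac1{k+1}z_{k+1}-v_k=-\tfrac1{k+2}z_k-\tfrac{k+1}{k+2}v_k .
\]
Apply \eqref{coco} to $z_{k+1}$ and $z_k$. Use the first expression in the inner product with $v_{k+1}$, and the second in the inner product with $v_k$. The terms $\langle v_{k+1},v_k\rangle$ cancel, leaving $E_{k+1}/(k+1)\le E_k/(k+2)$. Since $E_0=0$, the claim follows.
\end{proof}

\section{Hard Instances for Proximal Methods}\label{s3}

This section constructs the functions used in all our lower bounds. Fix an integer $n\ge0$, positive numbers $\alpha_1,\alpha_2,\beta,\eta$, and $\chi\in\{0,1\}$. Put
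\[
K=2n+3,\qquad b=\alpha_1\alpha_2/\beta .
\]
The value $\chi=1$ will serve for Problem \ref{PFB}, and $\chi=0$ for Problem \ref{PDR}. For $t,s\in\RR$ and $j=1,2$, define
\begin{align*}
\phi_j(t,s)&=\max\big\{-\alpha_1\alpha_2,\ (-1)^j\alpha_jt,\ \beta(s-\eta-b)\big\},\\
\psi_j(t)&=\max\big\{-\alpha_1\alpha_2,\ (-1)^j\alpha_jt\big\}.
\end{align*}

\begin{Lemma}\label{Lend}
\begin{enumerate}
\item[(i)] $\phi_j(t,s)=\psi_j(t)$ whenever $s\le\eta$.
\item[(ii)] $(0,\beta)\in\partial\phi_j(0,b+\eta)$ for both $j$.
\item[(iii)] For every $t\in\RR$ there is $j\in\{1,2\}$ with $|t-\prox_{\psi_j}(t)|=\alpha_j$.
\end{enumerate}
\end{Lemma}
\begin{proof}
If $s\le\eta$, then $\beta(s-\eta-b)\le-\beta b=-\alpha_1\alpha_2$, which gives (i). At $(0,b+\eta)$ the third affine function attains the maximum, which gives (ii).

For (iii), note that $-\alpha_1\in\partial\psi_1(r)$ for all $r\le\alpha_2$. Hence $\prox_{\psi_1}(t)=t+\alpha_1$ if $t\le\alpha_2-\alpha_1$. Likewise $\alpha_2\in\partial\psi_2(r)$ for all $r\ge-\alpha_1$. Hence $\prox_{\psi_2}(t)=t-\alpha_2$ if $t\ge\alpha_2-\alpha_1$. The two cases cover $\RR$.
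\end{proof}

We now attach $s$ to the end of a chain. Define $c_K=b+\eta$ and, for $1\le i<K$,
\[
c_i=\begin{cases}c_{i+1}+\eta,& i\text{ odd},\\ c_{i+1}+\eta+2\chi\beta,& i\text{ even}.\end{cases}
\]
Put $\rho=\sqrt K\,(c_1+\beta)$. Let $\HH=\RR^{d+1}$ with $d>K$, let $u_0$ be the first basis vector, and let $E=u_0^\perp$. Fix a polytope $B\subset E$ that contains the ball of radius $\rho$ in $E$ and lies in the ball of radius $2\rho$, both centered at $0$.

For an orthonormal frame $u_1,\dots,u_K$ in $E$, write $t(x)=\langle u_0,x\rangle$ and $s_i(x)=\langle u_i,x\rangle$. Consider the constraints
\[
(\mathrm C_0)\quad s_1(x)\ge c_1+\chi\beta,\qquad\qquad
(\mathrm C_i)\quad s_i(x)-s_{i+1}(x)\le\eta\quad(1\le i<K).
\]
Let $D_{\rm ev}$ be the set of points of $\RR u_0+B$ that satisfy all constraints of even index. Define $D_{\rm od}$ in the same way with the odd indices. Our polyhedral functions are
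\begin{equation}\label{inst}
g=i_{D_{\rm ev}},\qquad f_j(x)=i_{D_{\rm od}}(x)+\phi_j\big(t(x),s_K(x)\big).
\end{equation}
The set $D_{\rm ev}$ is invariant under translation along $u_0$, so
\begin{equation}\label{tg}
t(\prox_{\gamma g}q)=t(q)\qquad\forall q\in\HH,\ \gamma>0 .
\end{equation}

\begin{Lemma}\label{Lsol}
Let $x^*=\sum_{i=1}^Kc_iu_i$ and $y^*=\beta\sum_{i=1}^K(-1)^iu_i$. Then
\[
-y^*\in\partial f_1(x^*)\cap\partial f_2(x^*),\qquad y^*\in\partial g(x^*-\chi y^*).
\]
\end{Lemma}
\begin{proof}
Both $x^*$ and $x^*-\chi y^*$ lie in $E$ and have norm at most $\rho$, so they belong to $B$. At $x^*$ every odd constraint holds with equality, $t(x^*)=0$ and $s_K(x^*)=b+\eta$. Since $K$ is odd,
\[
-y^*=\beta\sum_{i\text{ odd},\ i<K}(u_i-u_{i+1})+\beta u_K .
\]
The sum is normal to $D_{\rm od}$ at $x^*$. By Lemma \ref{Lend}(ii), the last term is a subgradient of $\phi_j(t(\cdot),s_K(\cdot))$ there. This proves the first inclusion.

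At $x^*-\chi y^*$ every even constraint holds with equality. Therefore
\[
y^*=-\beta u_1+\beta\sum_{i\text{ even},\ 2\le i<K}(u_i-u_{i+1})
\]
is normal to $D_{\rm ev}$ at that point.
\end{proof}

The next theorem says that for $n+1$ rounds the functions $f_j$ act on the coordinate $t$ exactly as $\psi_j$ does.

\begin{Theorem}\label{Thide}
Let $\delta\in(0,1)$ and $d\ge K+16pK^2\rho^2/(\delta\eta^2)$. Consider a method with $n+1$ rounds and at most $p$ calls per phase that uses the proximal maps of \eqref{inst}. There is a frame $u_1,\dots,u_K$ such that, with probability at least $1-\delta$, every call to $f_1$ or $f_2$ satisfies
\begin{equation}\label{tf}
t(\prox_{\gamma f_j}q)=\prox_{\gamma\psi_j}\big(t(q)\big).
\end{equation}
\end{Theorem}
\begin{proof}
By adding unused calls we may assume that each phase has exactly $p$ calls. Number the phases $k=1,\dots,K-1$. The odd phases call $g$ and the even phases call $f_1,f_2$. Choose the frame uniformly at random, independently of the seed.

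\medskip\noindent\emph{Step 1. A truncated run.}
Define $g^{[k]}$ and $f_j^{[k]}$ as in \eqref{inst}, but delete every constraint $(\mathrm C_i)$ with $i\ge k$ and replace $\phi_j(t(x),s_K(x))$ by $\psi_j(t(x))$. These functions are proper by Lemma \ref{Lsol}, and they depend only on $u_1,\dots,u_k$.

Run the method, answering the calls of phase $k$ with the proximal maps of $g^{[k]}$ or $f_j^{[k]}$. By induction, every answer in phase $k$ is a Borel function of the seed and of $u_1,\dots,u_k$. Its component in $E$ lies in $B$, so it has norm at most $2\rho$.

\medskip\noindent\emph{Step 2. The answers are almost orthogonal to later directions.}
Let $x$ be an answer in phase $k$, and let $i>k$. Given the seed and $u_1,\dots,u_k$, the vector $u_i$ is uniform on the unit sphere of a subspace of $E$ of dimension $d-k$. Thus $\mathbb E\,s_i(x)^2\le4\rho^2/(d-K)$, and Markov's inequality gives
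\[
\mathbb P\big(|s_i(x)|\ge\eta/2\big)\le\frac{16\rho^2}{\eta^2(d-K)} .
\]
There are at most $pK$ answers and $K$ indices. Hence, with probability at least $1-\delta$,
\begin{equation}\label{good}
|s_i(x)|<\eta/2\quad\text{for every $k$, every answer $x$ in phase $k$, and every } i>k .
\end{equation}
By Fubini's theorem, there is a fixed frame for which \eqref{good} holds with probability at least $1-\delta$ over the seed.

\medskip\noindent\emph{Step 3. On the event \eqref{good}, the truncated run is the true run.}
Let $x$ be an answer in phase $k$. The constraints in the function called in this phase have indices of the same parity as $k-1$. So the deleted ones have $i\ge k+1$, and they hold strictly at $x$ by \eqref{good}. Also $s_K(x)<\eta$, because $K>k$.

By Lemma \ref{Lend}(i), the true and truncated functions coincide in a neighborhood of $x$. Thus $x$ is a local minimizer of the true proximal subproblem, and by convexity it is the global minimizer. Induction over the calls shows that the two runs agree.

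Finally, $f_j^{[k]}$ is the sum of $\psi_j(t(x))$ and a function of the component of $x$ in $E$. Its proximal map therefore satisfies \eqref{tf}.
\end{proof}

\section{Complexity of Forward-Backward-type Algorithms}\label{s4}

In this section we determine the order of $N_{\rm FB}$. The lower bound comes from smoothing the function $g$ in \eqref{inst}. The upper bound applies Lemma \ref{LLPR} to a weighted Tikhonov regularized problem.

\subsection{Lower Bound for Forward-Backward-type Algorithms}

\begin{Theorem}\label{TFBlow}
Let $\delta\in(0,1)$ and $3(2n+3)\sqrt{\eps_1\eps_2}<R$. For every method with $n$ rounds there is an instance of Problem \ref{PFB}, with $h_1=h_2$ and polyhedral $f_1,f_2$, on which the method fails with probability at least $1-\delta$.
\end{Theorem}
\begin{proof}
Choose $\kappa>1$ with $3K\kappa\sqrt{\eps_1\eps_2}\le R$. In Section \ref{s3} take
\[
\chi=1,\qquad\alpha_j=\kappa\eps_j,\qquad\eta=\beta=\sqrt{\alpha_1\alpha_2/K},
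\]
so that $b=K\beta$. Let $f_j$ be as in \eqref{inst}, and let $h_1=h_2=\frac12\operatorname{dist}^2(\cdot,D_{\rm ev})$. Then $\nabla h_j=Id-\prox_g$, so a gradient call is equivalent to a call to $\prox_g$. Also $S_j=\prox_{f_j}\circ\prox_g$.

By Lemma \ref{Lsol}, $\prox_gx^*=x^*-y^*$. Hence $\nabla h_j(x^*)=y^*$ and $0\in\partial f_j(x^*)+\nabla h_j(x^*)$, so $x^*$ is a common minimizer. Since $c_1=b+K\eta+(K-1)\beta<3K\beta$, we have
\[
\|x^*\|\le3K^{3/2}\beta=3K\sqrt{\alpha_1\alpha_2}\le R .
\]

Extend the method by one round that evaluates $S_1x$ and $S_2x$ at its output $x$, and apply Theorem \ref{Thide}. With probability at least $1-\delta$, \eqref{tg} and \eqref{tf} give $t(S_jx)=\prox_{\psi_j}(t(x))$ for both $j$. By Lemma \ref{Lend}(iii), one of the two residuals then satisfies $\|x-S_jx\|\ge\alpha_j>\eps_j$.
\end{proof}

\subsection{Tikhonov Regularized Accelerated Forward-Backward Algorithm}

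By symmetry, assume $\eps_1\le\eps_2\le R$. Put $F_j=f_j+h_j$ and
\[
\lambda=\eps_1/\eps_2\le1,\qquad\mu=\eps_1\eps_2/R^2\le1 .
\]
Equip $\mathcal K=\HH\times\HH$ with the Hilbert norm $\|(x_1,x_2)\|_\lambda^2=\|x_1\|^2+\lambda\|x_2\|^2$.

\begin{Algorithm}\label{AFB}
Apply the method of Lemma \ref{LLPR} in $\mathcal K$, with $\ell=4$ and $m=\lceil(4\sqrt2\,C_0/\mu)^{1/2}\rceil$, to
\[
\Phi(\mathbf x)=F_1(x_1)+\lambda F_2(x_2)+\tfrac\lambda2\|x_1-x_2\|^2+\tfrac\mu2\|\mathbf x\|_\lambda^2 .
\]
The nonsmooth part is $f_1(x_1)+\lambda f_2(x_2)$. Return the first component $x_1$ of the result.
\end{Algorithm}

\begin{Theorem}\label{TFBup}
For every instance of Problem \ref{PFB} with $\eps_1\le\eps_2\le R$, Algorithm \ref{AFB} uses $O(R/\sqrt{\eps_1\eps_2})$ rounds, and
\[
\|x_1-S_1x_1\|\le9\eps_1,\qquad\|x_1-S_2x_1\|\le17\eps_2 .
\]
\end{Theorem}
\begin{proof}
\emph{Step 1. The method returns a small subgradient.}
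In $\mathcal K$, the gradients of $h_1(x_1)+\lambda h_2(x_2)$, of the coupling term and of the Tikhonov term have Lipschitz constants at most $1$, $2$ and $1$. The proximal map of the nonsmooth part with step $\gamma$ is $(\prox_{\gamma f_1},\prox_{\gamma f_2})$. So each step takes one round, and there are at most $2m+1=O(\mu^{-1/2})$ steps.

Let $x^*$ be a common minimizer with $\|x^*\|\le R$. The point $\mathbf x^*=(x^*,x^*)$ minimizes $\Phi-\frac\mu2\|\cdot\|_\lambda^2$. Hence the minimizer of $\Phi$ has norm at most $\|\mathbf x^*\|_\lambda\le\sqrt2R$. By Lemma \ref{LLPR}, the result $\mathbf x$ has a subgradient $\xi\in\partial\Phi(\mathbf x)$ with $\|\xi\|_\lambda\le\mu R$.

\medskip\noindent\emph{Step 2. The two components are close.}
The function $\Phi$ is $\mu$-strongly convex and $\mu\mathbf x^*\in\partial\Phi(\mathbf x^*)$. Thus $\|\mathbf x-\mathbf x^*\|_\lambda\le(1+\sqrt2)R$, and $\zeta=\xi-\mu\mathbf x$ satisfies $\|\zeta\|_\lambda\le5\mu R$. Its components are
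\[
\zeta_1=a_1+\lambda(x_1-x_2),\qquad\zeta_2=a_2+x_2-x_1,\qquad a_j\in\partial F_j(x_j).
\]
Since $\langle a_j,x_j-x^*\rangle\ge0$,
\[
\lambda\|x_1-x_2\|^2\le\langle\zeta,\mathbf x-\mathbf x^*\rangle_\lambda\le13\mu R^2=13\lambda\eps_2^2 .
\]
So $\|x_1-x_2\|\le4\eps_2$.

\medskip\noindent\emph{Step 3. The residuals are small.}
We have $\|\zeta_1\|\le5\mu R\le5\eps_1$ and $\|\zeta_2\|\le5\mu R/\sqrt\lambda\le5\eps_2$. Therefore $\|a_j\|\le9\eps_j$. The identity $x_j=\prox_{f_j}(x_j-\nabla h_j(x_j)+a_j)$ gives $\|x_j-S_jx_j\|\le\|a_j\|$. Finally, $Id-S_2$ is $2$-Lipschitz, so $\|x_1-S_2x_1\|\le9\eps_2+8\eps_2$.
\end{proof}

Running the algorithm with tolerances $\eps_j/17$ and using Theorem \ref{TFBlow} gives the following.

\begin{Corollary}\label{CFB}
There is an absolute constant $C$ such that, for $\eps_1,\eps_2\le R$,
\[
\frac{R}{6\sqrt{\eps_1\eps_2}}-\frac32\ \le\ N_{\rm FB}\ \le\ \frac{CR}{\sqrt{\eps_1\eps_2}} .
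\]
\end{Corollary}

\section{Complexity of Douglas-Rachford-type Algorithms}\label{s5}

In this section we prove \eqref{main}. We then transfer the lower bound to the primal-dual operators of \cite{DSGS}, and show that it fails for quadratic functions.

\subsection{Lower Bound for Douglas-Rachford-type Algorithms}

\begin{Theorem}\label{TDRlow}
Let $\delta\in(0,1)$ and $(n+1)\eps_1\eps_2<R^2$. For every method with $n$ rounds there is an instance of Problem \ref{PDR}, with polyhedral $f_1,f_2,g$, on which the method fails with probability at least $1-\delta$.
\end{Theorem}
\begin{proof}
Choose $\kappa>1$ with $\kappa^2(n+1)\eps_1\eps_2<R^2$. In Section \ref{s3} take
\[
\chi=0,\qquad\alpha_j=\kappa\eps_j/2,\qquad\beta=b=\sqrt{\alpha_1\alpha_2}.
\]
By Lemma \ref{Lsol}, $(x^*,y^*)$ satisfies \eqref{kkt}. Here $c_i=b+(K+1-i)\eta$, so
\[
x^*+y^*=2b\sum_{i\text{ even}}u_i+\eta\sum_{i=1}^K(K+1-i)u_i .
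\]
There are $n+1$ even indices in $\{1,\dots,K\}$. Therefore
\[
\|x^*+y^*\|\le2b\sqrt{n+1}+\eta K^{3/2}=\kappa\sqrt{(n+1)\eps_1\eps_2}+\eta K^{3/2}.
\]
Fix $\eta>0$ so small that the right side is at most $R$. Then \eqref{inst} is an instance of Problem \ref{PDR} for every frame.

Let $z$ be the output. Extend the method by one round that computes $x=\prox_gz$ and $\prox_{f_j}(2x-z)$ for both $j$, and apply Theorem \ref{Thide}. By \eqref{tg}, $t(x)=t(2x-z)=t(z)$. So, with probability at least $1-\delta$, \eqref{drres} and \eqref{tf} give
\[
\|z-T_jz\|\ge2\big|t(z)-\prox_{\psi_j}(t(z))\big|\qquad(j=1,2).
\]
By Lemma \ref{Lend}(iii), for one $j$ the right side equals $2\alpha_j=\kappa\eps_j>\eps_j$.
\end{proof}

\subsection{Tikhonov Regularized Weighted Douglas-Rachford Algorithm}

Replacing several operators by an average is a classical device \cite{Bru}. We choose the weights inversely proportional to the tolerances.

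\begin{Algorithm}\label{ADR}
Put $w_1=\eps_2/(\eps_1+\eps_2)$ and $w_2=\eps_1/(\eps_1+\eps_2)$. Starting from $z_0=0$, compute
\[
z_{k+1}=\tfrac{k+1}{k+2}\big(w_1T_1z_k+w_2T_2z_k\big).
\]
\end{Algorithm}

\begin{Theorem}\label{TDRup}
Let $T_1,T_2$ be any nonexpansive operators on $\HH$ with a common fixed point $z^*$ of norm at most $R$. If
\[
n+1\ge\frac{R^2}{\eps_1\eps_2}+\frac{2R}{\min\{\eps_1,\eps_2\}},
\]
then Algorithm \ref{ADR} satisfies $\|z_n-T_jz_n\|\le\eps_j$ for both $j$.
\end{Theorem}
\begin{proof}
Put $a_j=z_n-T_jz_n$, $v=w_1a_1+w_2a_2$ and $M=n+1$. By \eqref{coco}, $\|a_j\|^2\le2\langle a_j,z_n-z^*\rangle$. Lemma \ref{LHal}, applied to $w_1T_1+w_2T_2$, then gives
\begin{equation}\label{key}
\sum_jw_j\|a_j\|^2\le2\langle v,z_n-z^*\rangle\le2R\|v\|-n\|v\|^2 .
\end{equation}
The left side equals $\|v\|^2+w_1w_2\|a_1-a_2\|^2$. Completing the square yields
\[
M\big(\|v\|-R/M\big)^2+w_1w_2\|a_1-a_2\|^2\le R^2/M .
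\]
Since $a_1=v+w_2(a_1-a_2)$ and $w_2/w_1=\eps_1/\eps_2$, the Cauchy-Schwarz inequality gives
\[
\|a_1\|-\frac RM\le\Big(\|v\|-\frac RM\Big)+w_2\|a_1-a_2\|\le\Big(\frac{R^2}{M^2}+\frac{\eps_1R^2}{\eps_2M}\Big)^{1/2}.
\]
The hypothesis implies $\eps_1>R/M$ and $\eps_1^2\ge\eps_1R^2/(\eps_2M)+2R\eps_1/M$. So the last expression is at most $\eps_1-R/M$, and $\|a_1\|\le\eps_1$. The bound for $a_2$ follows by symmetry.
\end{proof}

Each step of Algorithm \ref{ADR} takes one round. Theorems \ref{TDRlow} and \ref{TDRup} therefore give our main result.

\begin{Corollary}
The bounds \eqref{main} hold for all $R,\eps_1,\eps_2>0$. In particular,
\[
N_{\rm DR}=(1+o(1))\frac{R^2}{\eps_1\eps_2}\qquad\text{as }\max\{\eps_1,\eps_2\}/R\to0 .
\]
\end{Corollary}

\begin{Remark}
A third problem does not contribute a third factor $R/\eps_3$. Consider $k\ge2$ operators with tolerances $\eps_1\le\dots\le\eps_k\le R$. Put $\lambda=\eps_1/(2\eps_2)$, and use the weights $w_1=1-\lambda$ and $w_j=\lambda/(k-1)$ for $j\ge2$. Inequality \eqref{key} still holds. It gives $\sum_jw_j\|a_j\|^2\le R^2/n$ and $\|v\|\le2R/n$. Hence $\|a_j\|\le R\sqrt{k/(\lambda n)}$ for $j\ge2$, and $\frac12\|a_1\|\le2R/n+R\sqrt{\lambda/n}$. All tolerances are met once $n\ge8kR^2/(\eps_1\eps_2)$.
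\end{Remark}

\subsection{Lower Bound for Primal-Dual Algorithms}

For the objectives of Problem \ref{PDR}, the scheme of \cite[Corollary 4.1]{DSGS} is \eqref{dsgs} applied to two Chambolle-Pock operators \cite{CP}. For step sizes $\tau,\sigma>0$, these are $P_j(x,y)=(x^+,y^+)$, where
\[
x^+=\prox_{\tau f_j}(x-\tau y),\qquad y^+=\prox_{\sigma g^*}\big(y+\sigma(2x^+-x)\big).
\]
By Moreau's identity, the second step is one call to $\prox_{g/\sigma}$. The next theorem holds even if a method may return a different dual vector for each problem.

\begin{Theorem}\label{TPD}
Let $\tau,\sigma>0$, $\delta\in(0,1)$ and $(2n+3)(\tau+\tau^{-1})^2\eps_1\eps_2<R^2$. Consider a method with $n$ rounds and output $(x,y_1,y_2)\in\HH^3$. There are polyhedral $f_1,f_2,g$ for which \eqref{kkt} has a solution of norm at most $R$ in $\HH\times\HH$ and, with probability at least $1-\delta$,
\[
\|(x,y_j)-P_j(x,y_j)\|>\eps_j\quad\text{for at least one } j .
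\]
\end{Theorem}
\begin{proof}
Choose $\kappa>1$ with $\kappa^2K(\tau+\tau^{-1})^2\eps_1\eps_2<R^2$. In Section \ref{s3} take $\chi=0$, $\alpha_j=\kappa\sqrt{1+\tau^2}\,\eps_j$ and $\beta=b=\sqrt{\alpha_1\alpha_2}$. With $f_j$ and $g$ from \eqref{inst}, use the instance $(f_1/\tau,f_2/\tau,g)$. This only rescales the step sizes of the calls.

Since $g$ is an indicator function, $(x^*,y^*/\tau)$ is a common primal-dual solution. As $\eta\to0$, its squared norm tends to
\[
Kb^2(1+\tau^{-2})=\kappa^2K(\tau+\tau^{-1})^2\eps_1\eps_2<R^2 .
\]
Fix $\eta$ so that this norm is at most $R$.

Write $P_j(x,y_j)=(x_j^+,y_j^+)$. Extend the method by one round that computes $x_1^+$ and $x_2^+$, and apply Theorem \ref{Thide}. With probability at least $1-\delta$, we get $t(x_j^+)=\prox_{\psi_j}(t(x)-\tau t(y_j))$ for both $j$. Moreover $t(y_j^+)=0$, because the domain of $g^*$ lies in $E$. Nonexpansiveness of $\prox_{\psi_j}$ gives
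\begin{align*}
\big|t(x)-\prox_{\psi_j}(t(x))\big|
&\le|t(x-x_j^+)|+\tau|t(y_j-y_j^+)|\\
&\le\sqrt{1+\tau^2}\,\|(x,y_j)-P_j(x,y_j)\| .
\end{align*}
Lemma \ref{Lend}(iii) completes the proof.
\end{proof}

\begin{Corollary}
Fix $R,\tau,\sigma>0$ with $\tau\sigma<1$. Consider all $f_1,f_2,g$, in all dimensions, for which \eqref{kkt} has a solution of norm at most $R$. The optimal worst-case value of $\max_j\|(x,y)-P_j(x,y)\|$ after $n$ rounds has order $n^{-1/2}$. This order is attained by \eqref{dsgs}, started at the origin, with $e_n=n/(n+2)$ and $\theta_n\equiv\theta\in(0,1)$.
\end{Corollary}
\begin{proof}
The lower bound is Theorem \ref{TPD} with $\eps_1=\eps_2$. For the upper bound, both $P_j$ are nonexpansive in the equivalent Hilbert norm $(\|x\|^2/\tau-2\langle x,y\rangle+\|y\|^2/\sigma)^{1/2}$; see \cite{HY,Vu}. Also, $n$ iterations of \eqref{dsgs} take at most $2n+1$ rounds. The $O(n^{-1/2})$ bound of \cite[Proposition 3.9]{LP}, recalled in the introduction, now applies.
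\end{proof}

\subsection{Douglas-Rachford-type Algorithm for Quadratic Functions}

We call $f\in\Gamma(\HH)$ \emph{quadratic} if $\prox_f$ is affine. This includes convex quadratic polynomials restricted to affine subspaces. For such functions the oracles also supply the adjoint of the linear part of $T_j$. The Chebyshev method for least squares (see \cite{Nem}) can then be used.

\begin{Theorem}\label{TQ}
There is a deterministic method that solves every instance of Problem \ref{PDR} with quadratic $f_1,f_2,g$ in at most $R/\eps_1+R/\eps_2+2$ rounds.
\end{Theorem}
\begin{proof}
Let $U_j$ and $G$ be the linear parts of $\refl_{f_j}$ and $\refl_g$. They have norm at most $1$. They are symmetric, because proximal maps are gradients. Each can be applied with one call, once the value of the corresponding map at $0$ is known.

Put $A_j=Id-U_jG$, so that $z-T_jz=A_j(z-z^*)$. Define
\[
Q=\sum_j\eps_j^{-2}A_j^*A_j,\qquad\Lambda=4(\eps_1^{-2}+\eps_2^{-2}).
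\]
Then $0\preceq Q\preceq\Lambda\,Id$, and
\[
Q(z-z^*)=\sum_j\eps_j^{-2}(Id-GU_j)(z-T_jz).
\]
This vector is computed by a call to $g$, then calls to $f_1,f_2$, and then one more call to $g$. The last call can be placed in the first phase of the next round.

Let $m=\lceil R/\eps_1+R/\eps_2\rceil$ and $\lambda_k=\Lambda\sin^2\frac{k\pi}{2m+1}$. Starting from $z_0=0$, compute
\[
z_k=z_{k-1}-\lambda_k^{-1}Q(z_{k-1}-z^*),\qquad k=1,\dots,m .
\]
This takes $m+1$ rounds. We have $z_m-z^*=-\Pi(Q)z^*$, where $\Pi(\lambda)=\prod_{k=1}^m(1-\lambda/\lambda_k)$. Moreover,
\[
\Pi(\Lambda\sin^2\omega)=\frac{\sin((2m+1)\omega)}{(2m+1)\sin\omega},
\]
since both sides are polynomials of degree $m$ in $\sin^2\omega$ with the same zeros and the same value at $0$. Hence $\lambda\Pi(\lambda)^2\le\Lambda/(2m+1)^2$ on $[0,\Lambda]$, and
\[
\sum_j\eps_j^{-2}\|z_m-T_jz_m\|^2=\langle Q\,\Pi(Q)^2z^*,z^*\rangle\le\frac{\Lambda R^2}{(2m+1)^2}\le1 .\qedhere
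\]
\end{proof}

For $\eps_1=\eps_2=\eps$, quadratic instances thus take $O(R/\eps)$ rounds, whereas polyhedral instances can take $R^2/\eps^2-1$.

\section{A Planar Example}\label{s6}

With equal tolerances, Corollary \ref{CFB} says that the optimal residual for Problem \ref{PFB} after $n$ rounds has order $R/n$. We show that no choice of $e_k\in[0,1]$ and $\theta_k\in[0,2]$ gives \eqref{dsgs} this rate.

Fix $n\ge1$ and $x^*\in\RR^2$ with $\|x^*\|=R$. Let $\ell_2$ be the line through $0$ and $x^*$. Let $\ell_1$ be a line through $x^*$ at an angle $\omega$ to $\ell_2$, where $\sin^2\omega=1/(2n+2)$. Take $f_j=i_{\ell_j}$ and $h_j=0$. For every step size, the forward-backward operator $S_j$ is then the projection onto $\ell_j$.

Run \eqref{dsgs} with $\mathcal T=S_1$, $\mathcal S=S_2$ and $y_0=0$. The iterates lie on $\ell_2$, so we may write $y_k=(1-\xi_k)x^*$ with $\xi_0=1$. On $\ell_2$, the map $S_2S_1$ multiplies the displacement from $x^*$ by $\cos^2\omega$. Therefore
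\[
\xi_{k+1}=(1-\theta_k\sin^2\omega)(1-e_k+e_k\xi_k).
\]
By induction, $\xi_k\in[0,1]$ and $\xi_{k+1}\ge\frac n{n+1}\xi_k$. Hence $\xi_n\ge(\frac n{n+1})^n>\frac13$, and
\[
\|y_n-S_1y_n\|=\xi_nR\sin\omega>\frac{R}{3\sqrt{2n+2}} .
\]
So the $O(n^{-1/2})$ bound for \eqref{dsgs} is sharp on Problem \ref{PFB}, and Algorithm \ref{AFB} improves on it by a factor of order $\sqrt n$.

\end{document}
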